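\documentclass[pre,aps,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\dz}[1]{\left\|#1\right\|_{\mathbb Z}}
\newcommand{\im}{\mathrm{Im}\,}
\begin{document}

\title{Fractal bubbles in the Lifshitz tail of sparse random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The single-shell approximation breaks the tail of the spectrum of the Erd\H{o}s-R\'enyi graph into ``bubbles''. We prove that, asymptotically far in the tail and for every fixed average degree $\mu>0$, the exact density of states has bubbles too. The gaps are exponentially deep, so the Rodgers-Bray formula gives only an envelope. Each bubble has a hierarchical structure, whose effective dimension grows from $1/2$ to $1$ as the resolution increases. For $\mu>1$ we find the size of the smallest set which carries half of the bubble located at $z$. It is a fraction $\exp[-(\frac12+o(1))\ln^2z/\ln\ln z]$ of the distance between successive bubbles.
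\end{abstract}
\maketitle

\section{Introduction}

The spectrum of a disordered system usually ends in a tail of rare states, each produced by an atypical local environment. The frequency of these environments determines the overall decay of the tail. When the disorder is discrete, we may also ask how much of the discreteness survives in the density of states. The adjacency matrix of the Erd\H{o}s-R\'enyi graph with fixed average degree $\mu$ is a simple model in which to pose this question.

Its tail at large eigenvalues $z$ is due to vertices of large degree. Rodgers and Bray \cite{RB} obtained the form $(e\mu/z^2)^{z^2}$ by the replica method. The single-defect approximation \cite{BM,SC} gives the same decay as a sequence of delta-peaks. Slanina \cite{Sl} derived a self-consistent improvement, the single-shell approximation, in which the peaks become narrow semicircular bubbles near $z^2=l+\mu$, with $l$ integer. Related approximations produce similar features in other ensembles \cite{De,NT}. Numerical diagonalization shows a smooth tail, and the gaps between the bubbles were regarded in \cite{Sl} as artifacts.

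The cavity description of the limiting density of states is rigorous \cite{BL,BLS}. The atoms are dense on the real axis \cite{Sa}, so no gap can be strictly empty. A continuous component exists exactly when $\mu>1$ \cite{BSV}. Absolutely continuous spectrum was obtained for large $\mu$ in \cite{AB} and is studied further in \cite{GW}; a recent overview is given in \cite{KP}. The Lifshitz tail of the Laplacian near zero \cite{KKM} has a different origin, namely long chains.

The works closest to ours concern the extreme eigenvalues of a finite graph. To leading order these are square roots of the largest degrees \cite{KS}. Alt, Ducatez and Knowles \cite{ADK} showed, for slowly growing $\mu$, that the next correction comes from the number of second neighbors, and found an intensity which is a sum of Gaussians. Hiesmayr and McKenzie \cite{HM} treated constant $\mu$ and resolved $z^2$ to accuracy $o(1/l)$ at vertices of nearly maximal degree $l$. In the language used below, these works identify the first two ``digits'' of the eigenvalue.

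In this paper we ask whether the bubbles are real and, if they are, how wide they are. For every fixed $\mu>0$ and $z\to\infty$, we compute the depth of the gaps to exponential order. Then we follow the interior of the $l$-th bubble through about $\ln l/(2\ln\ln l)$ levels of splitting. For $\mu>1$ we show that the splitting stops there, to leading order in the exponent, and obtain matching upper and lower bounds on the Lebesgue measure needed to carry the bubble. To our knowledge, neither the depth of the gaps nor this interior structure has been determined before. The main tool is the generating function of the cavity method, taken on the imaginary axis.

\section{Cavity tree}

Let $T$ be the Galton-Watson tree with root $o$ and offspring distribution $P(l)=e^{-\mu}\mu^l/l!$. Averages are denoted by $\langle\cdot\rangle$. The adjacency operator $L$ of $T$ is almost surely essentially self-adjoint. Its spectral measure $\sigma_T$ at the root is symmetric under $z\to-z$. The eigenvalue distribution of the Erd\H{o}s-R\'enyi graph converges to $\nu=\langle\sigma_T\rangle$ \cite{BL,BLS}. For $\im z>0$, the diagonal resolvent elements of the subtrees hanging from the vertices $v$ satisfy
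\begin{equation}
g_v=\frac1{z-\sum_{w\text{ child of }v}g_w},\qquad \im g_v<0 .
\label{cavity}
\end{equation}
As in \cite{Sl}, we write $G(\omega)=\langle e^{-\omega g_o}\rangle$. For a finite rooted tree $S$ and $|z|>\|L_S\|$,
\begin{equation}
g_S(z)=\sum_{j\ge0}m_j(S)\,z^{-2j-1},
\label{series}
\end{equation}
where the integer $m_j(S)$ counts closed walks of length $2j$ from the root.

We use two standard facts. First, a rooted forest in which every vertex has at most $D$ children has norm at most $2\sqrt D$. Second, $T$ is unimodular \cite{AL,BSV}. This means that $\langle\sum_vf(o,v)\rangle=\langle\sum_vf(v,o)\rangle$ for every nonnegative $f$ defined without reference to the root. A closed subspace $V\subset\ell^2(T)$ defined in the same way has a dimension, the average of the $(o,o)$ element of its projector. Two such subspaces with trivial intersection have dimensions adding up to at most $1$.

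The $l$-th bubble, $\nu_l$, is the distribution of $E=z^2$ under $\nu$, conditioned on the window $I_l=(l+\mu-\frac12,\,l+\mu+\frac12]$. Put
\[
H(x)=x\ln\frac x\mu-x+\mu,\qquad J(s)=\min\{H(x):x\ge0,\ x-s\in\mathbb Z\},\qquad \Lambda=\frac{\ln l}{\ln\ln l}.
\]
The function $J$ has period $1$ and vanishes only on $\mu+\mathbb Z$.

\begin{theorem}\label{T1}
Fix $\mu>0$ and $a<b$, with $b$ not an integer. As the integer $n$ tends to infinity,
\[
\nu(z>0,\ n+a<z^2\le n+b)=P(n)\exp\Big(-n\inf_{(a,b]}J+o(n)\Big).
\]
Moreover, $\nu(z>0,\ z^2\in I_l)=(1+o(1))P(l)$, and under $\nu_l$ the variable $\sqrt{l/\mu}\,(E-l-\mu)$ converges to a standard Gaussian.
\end{theorem}

\begin{theorem}\label{T2}
Fix $\mu>0$. Let $\mathcal N_l(k)$ be the least number of intervals of length $l^{-k}$ which together carry at least half of $\nu_l$. As $l\to\infty$, uniformly in integers $1\le k\le\Lambda/2$,
\[
\mathcal N_l(k)=l^{\,k/2+k^2/(2\Lambda)+o(k)} .
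\]
\end{theorem}

\begin{theorem}\label{T3}
For every fixed $\mu>0$ there are sets $\mathcal B_l$ of Lebesgue measure $|\mathcal B_l|\le l^{-(1/8-o(1))\Lambda}$ with $\nu_l(\mathcal B_l)\to1$. If $\mu>1$, this is optimal: for every $\delta>0$, uniformly over Borel sets $\mathcal B$,
\[
\nu_l(\mathcal B)\le l^{(1/8+\delta)\Lambda}\,|\mathcal B|+o(1).
\]
\end{theorem}

For $\mu\le1$ the tree is finite and $\nu$ is purely atomic, so the restriction in the last statement is necessary. Below, constants $c,C$ may depend on $\mu$, and $n$ and $l$ are always large. We shall often use that $(\ln l)^\Lambda=l$, while $C^\Lambda$ and $(\ln\ln l)^{C\Lambda}$ are $l^{o(1)}$.

\section{Bubbles and gaps}

To see the gaps we must count eigenvalues with an error smaller than $P(n)e^{-Cn}$ for every $C$. Set
\[
\Delta=n(\ln n)^{-1/4},\qquad R=\lceil n(\ln n)^{1/4}\rceil .
\]
A vertex is \emph{heavy} if its degree exceeds $\Delta$. It is \emph{exceptional} if the degrees of the heavy vertices within distance $5R$ of it add up to more than $n+\Delta$. A \emph{hub} is a non-exceptional vertex of degree at least $n-5\sqrt{n\Delta}$. All other vertices within distance $5R$ of a hub have degree at most $6\sqrt{n\Delta}=o(n)$. In particular, hubs are more than $5R$ apart.

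If the root is exceptional, some $j\le n/\Delta+2$ heavy vertices within distance $5R$ already have total degree above $n+\Delta$. Together with $o$ they span a subtree with at most $5Rj$ edges, which has at most $(5Rj+1)^{2j}$ possible shapes. A shape with $h$ edges has on average $\mu^h$ embeddings in $T$. Given an embedding, the numbers $x_i$ of additional children of the $j$ vertices are independent Poisson variables. They must satisfy $x_i\ge\Delta/2$ and $\sum x_i\ge n+\Delta/2$. Since $P(x)\le(2e\mu/\Delta)^x$ for $x\ge\Delta/2$, the probability of an exceptional root is
\begin{equation}
p_{\rm ex}\le e^{O(n\sqrt{\ln n})}\Big(\frac{4e\mu}\Delta\Big)^{n+\Delta/2}\le P(n)\,e^{-n(\ln n)^{3/4}/3}.
\label{pex}
\end{equation}

Let $U$ be a subtree of diameter at most $4R$ containing a non-exceptional vertex. We decompose it into stars and a remainder, in the spirit of \cite{KS}. The edges from a heavy parent to a non-heavy child form disjoint stars. In the remaining forest every vertex has at most $\Delta$ children, because $U$ contains at most $n/\Delta+1$ heavy vertices. Hence, if $d_{\max}$ is the largest degree in $U$,
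\begin{equation}
\|L_U\|\le\sqrt{d_{\max}}+2\sqrt\Delta .
\label{star}
\end{equation}

For a hub $h$, let $E_h$ be the squared norm of the ball of radius $2R$ around it. Let $d$ be its degree and $\beta$ the number of its second neighbors. By (\ref{star}) and $E_h\ge d$, we have $E_h=n(1+o(1))$. The eigenvalue condition $z=\sum_wg_w(z)$ in the ball reads $E_h=d+\sum_w\int y(E_h-y)^{-1}\sigma_w(dy)$. Here $\sigma_w$ is the spectral measure of $L^2$ at the neighbor $w$, in its own branch. It is supported on $y=o(n)$, and its mean is the number of children of $w$. Therefore, uniformly,
\begin{equation}
E_h=d+(1+o(1))\,\beta/n .
\label{Eh}
\end{equation}

We claim that for bounded $s$,
\begin{equation}
\Pr(o\text{ hub},\,E_o>n+s)\le\nu(z>\sqrt{n+s})\le\Pr(o\text{ hub},\,E_o>n+s-3n/R)+p_{\rm ex}.
\label{count}
\end{equation}
For the lower bound, take the span of the top eigenvectors of the balls with $E_h>n+s$. These balls are disjoint and non-adjacent, so the quadratic form of $L$ exceeds $\sqrt{n+s}$ on unit vectors of the span. By unimodularity, its dimension is the left-hand side of (\ref{count}).

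For the upper bound, delete the exceptional vertices and the hubs with $E_h>n+s-3n/R$. Every remaining subtree $U$ of diameter at most $2R$ has $\|L_U\|^2\le n+s-3n/R$. Indeed, either it lies in the ball of a retained hub, or (\ref{star}) gives $\|L_U\|\le\sqrt n-\frac12\sqrt\Delta$. Let $L^{(i)}$ be the adjacency operator of the remaining forest after cutting the edges at depths congruent to $i$ modulo $R$. Its components have diameter less than $2R$, and the operator of the uncut forest equals $(R-1)^{-1}\sum_{i=0}^{R-1}L^{(i)}$. So the norm of this forest is at most $\sqrt{n+s}$. The functions supported on it then have trivial intersection with the spectral subspace $z>\sqrt{n+s}$, which proves (\ref{count}).

Since $n/R\to0$, subtracting (\ref{count}) at $s=a$ and $s=b$ reduces the problem to the probability that $o$ is a hub with $E_o-n$ between $a+o(1)$ and $b+o(1)$. Write $d=n-j$. Because $E_o\ge d$, the index $j$ is bounded below. Given $d$, the variable $\beta$ is Poisson with mean $\mu d$. For fixed $j$ we have $P(n-j)=P(n)e^{o(n)}$, and by (\ref{Eh}) the ratio $\beta/n$ must lie between $j+a+o(1)$ and $j+b+o(1)$. By Cram\'er's theorem, this has exponential cost $n\inf H$ over that interval. For $j$ above a large constant $j_0$ we need $\beta\ge nj/2$, and these terms contribute at most
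\[
\sum_{j>j_0}P(n)(n/\mu)^je^{-nj/2}\le P(n)e^{-nj_0/3}.
\]
The condition that $o$ is not exceptional changes the result by at most $p_{\rm ex}$. As $b$ is not an integer, each set $[j+a,j+b]\cap[0,\infty)$ is empty or has positive length, so open and closed intervals give the same infimum. This proves the first formula of Theorem \ref{T1}.

For the window $I_l$ we take $n=l$. The term $j=0$ gives $(1+o(1))P(l)$ by the law of large numbers, and the others are exponentially smaller. This proves the formula for the weight. We also record a crude consequence of (\ref{count}) with $n=\lfloor l/4\rfloor$:
\begin{equation}
\nu(|z|>\sqrt l/2)\le e^{-4l}.
\label{crude}
\end{equation}

\section{Digits of the eigenvalue}

Now condition the root to have degree $l$. Its subtrees $T_1,\dots,T_l$ are independent copies of $T$. Let $\sigma_l$ be the distribution of $z^2$ under the conditional average of $\sigma_T$.

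Take $r=\lfloor\ln l\rfloor$. With probability $1-o(1)$, every vertex at depth between $1$ and $r$ has at most $\ln l$ children. We condition on this event, under which the $T_i$ remain independent. Let $\lambda$ and $\varphi$ be the top eigenvalue and the positive normalized eigenvector of the ball of radius $r$, as in \cite{HM}. Let $L'$ be the operator of the ball with the root removed, so that $\|L'\|\le2\sqrt{\ln l}$, whereas $\lambda\ge\sqrt l$. Outside the root, $\varphi=\varphi(o)(\lambda-L')^{-1}L\delta_o$. The Neumann series shows that $\varphi(o)^2\to\frac12$, and that the part of $\varphi$ at depth $r$ has norm at most $2(2\sqrt{\ln l/l})^{r-1}$. Hence $\|(L-\lambda)\varphi\|\le l^{-r/3}$ on the whole tree, and $\sigma_T$ gives weight at least $\frac12-o(1)$ to $|z-\lambda|\le l^{-r/4}$. By symmetry, weight $1-o(1)$ lies on $|z^2-\lambda^2|\le l^{-\Lambda}$.

By (\ref{series}), the number $E=\lambda^2$ solves
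\begin{equation}
E=l+\sum_{j\ge1}\frac{M_j}{E^j},\qquad M_j=\sum_{i=1}^lm_j(T_i),
\label{digits}
\end{equation}
where the $T_i$ are truncated to the ball and $m_j(T_i)\le(4\ln l)^j$. We think of the integers $M_j$ as digits of $E$. In particular $E=l+M_1/l+O(\ln^2l/l)$. Up to an event of probability $o(1)$, the digit $M_1$ is Poisson with mean $\mu l$. So $\sigma_l$ has the Gaussian limit stated in Theorem \ref{T1}, and $\sigma_l(I_l)\to1$.

To pass to $\nu_l$, use the hubs $h$ of degree exactly $l$, with $n=l$. The vectors $\delta_h$ and $L\delta_h/\sqrt l$ form an orthonormal family. For $\mathcal B\subset I_l$, let $\Pi$ be the spectral projector onto $z^2\in\mathcal B$. Bessel's inequality for $\Pi\delta_o$, followed by unimodularity, gives
\[
\nu(z^2\in\mathcal B)\ge\Big\langle 1_{\{o\text{ hub of degree }l\}}\big(\|\Pi\delta_o\|^2+\|\Pi L\delta_o\|^2/l\big)\Big\rangle
\ge(2-o(1))P(l)\sigma_l(\mathcal B)-3p_{\rm ex}.
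\]
We know that $\nu(z^2\in I_l)=(2+o(1))P(l)$. Thus $\nu_l(\mathcal B)\ge\sigma_l(\mathcal B)-o(1)$ uniformly, and so
\begin{equation}
\sup_{\mathcal B}|\nu_l(\mathcal B)-\sigma_l(\mathcal B)|\to0 .
\label{tv}
\end{equation}
This completes the proof of Theorem \ref{T1} and allows us to work with $\sigma_l$ from now on.

By Chebyshev's inequality, with probability $1-o(1)$ every $M_j$ with $j\le\Lambda$ lies within $\sqrt l\,(4\ln l)^j\ln l$ of its mean. For $k\le\Lambda/2$, the number of such vectors $(M_1,\dots,M_k)$ is at most
\begin{equation}
\prod_{j=1}^k3\sqrt l\,(4\ln l)^j\ln l=l^{\,k/2+k^2/(2\Lambda)+o(k)}.
\label{cover}
\end{equation}
The function $E-\sum_jM_jE^{-j}$ has derivative at least $1$. Therefore two solutions of (\ref{digits}) with the same first $k$ digits differ by at most
\[
\sum_{j>k}|M_j-M_j'|\,l^{-j}\le C\,l^{-k-1/2}(4\ln l)^{k+2}\le l^{-k+o(1)}.
\]
So a number (\ref{cover}) of intervals of length $l^{-k}$ carries weight $1-o(1)$. This is the upper bound in Theorem \ref{T2}. Taking $k=\lfloor\Lambda/2\rfloor$, we obtain the sets $\mathcal B_l$ of Theorem \ref{T3}.

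The origin of the exponents is now visible. The $j$-th digit ranges over about $\sqrt l\,(\ln l)^j$ values, and the base of the expansion is about $l$. The digits start to fill the base at $j=\Lambda/2$. It remains to show that they really fluctuate so much, and that nothing is lost at finer scales.

\section{Generating function}

Fix $0<\delta<1/20$ and put
\[
K=\lfloor3\Lambda/5\rfloor,\qquad\varepsilon=l^{-1/2+\delta},\qquad\varepsilon_j=l^{-1/2+2\delta}(\ln l)^{-j}.
\]
The spectral parameter lies in the rectangle $Q=\{|\mathrm{Re}\,z-\sqrt l|\le1,\ 0<\im z\le1\}$, where $|z|^{2j}=(1+o(1))l^j$ for $j\le3K$. From $1/w=-i\int_0^\infty e^{itw}dt$ and (\ref{cavity}),
\begin{equation}
\langle-\im g_o(z)\mid\deg o=l\rangle\le\int_0^\infty e^{-t\,\im z}\,|G(it)|^l\,dt .
\label{fourier}
\end{equation}

Write $\dz x$ for the distance from a complex number $x$ to $\mathbb Z$. We bound $G$ through the following observation. Suppose that $|e^{-i\xi g}|\le\mathcal M$ almost surely, with $\xi$ complex. Suppose also that the distribution of $g$ dominates $p$ times a mixture of measures $\delta_{g'}+\delta_{g''}$ with $\dz{\xi(g'-g'')/2\pi}\ge\varepsilon/2$, where $p\ge l^{-o(1)}$. Then
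\begin{equation}
|\langle e^{-i\xi g}\rangle|\le(1-cp\varepsilon^2)\mathcal M\le(1-l^{-1+\delta})\mathcal M .
\label{pair}
\end{equation}
Indeed, the two exponentials in each pair differ by at least $c\varepsilon$ in argument or in relative modulus, so their sum has modulus at most $(2-c\varepsilon^2)\mathcal M$.

The pairs will come from a family $\mathcal S$ of small trees, which we call spiders. Each has a center, to which is attached a path of $K$ vertices, the \emph{handle}. In addition the center carries either
\begin{enumerate}
\item[(i)] one more path of $r$ vertices, $0\le r\le K$, and the spider is then denoted $S_r$; or
\item[(ii)] $d\le D_2=\ln l/(\ln\ln l)^2$ more paths, of which $i$ have two vertices and $d-i$ have one.
\end{enumerate}
A spider has $O(\Lambda)$ vertices, and only its center can have degree above $2$. With any choice of root, the probability that $T$ is isomorphic to it is at least $e^{-O(\Lambda)}/(\lceil D_2\rceil+1)!=l^{-o(1)}$. Unless stated otherwise, the root is the center.

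Call $\xi$ \emph{resonant} if $\dz{\xi(g_S-g_{S'})/2\pi}\le\varepsilon$ for all $S,S'\in\mathcal S$.

\begin{lemma}\label{L1}
Let $z\in Q$, and let $\xi\in\mathbb C$ be resonant with $|\xi|\le l^K$. Then $\theta_j=\xi z^{-2j-1}/2\pi$ satisfies $\dz{\theta_j}\le\varepsilon_j$ for $1\le j\le K$. In particular, no $\xi$ with $l^{K-4}\le|\xi|\le l^K$ is resonant.
\end{lemma}

\emph{Proof.} We shall see that spiders have $\|L_S\|^2\le\ln l$. So the terms $j>K$ of (\ref{series}) contribute at most $l^{-9/10+o(1)}$ to $\xi g_S$, and
\begin{equation}
\dz{\sum_{j=1}^K\theta_j\big(m_j(S)-m_j(S')\big)}\le2\varepsilon\qquad(S,S'\in\mathcal S).
\label{res}
\end{equation}
Since the $m_j$ are integers, we may subtract from each $\theta_j$ its nearest integer. Having done so, put $f(y)=\sum_{j=1}^K\theta_jy^j$.

We begin with type (i). For $1\le r,j\le K$, the reflection principle gives $m_j(S_K)-m_j(S_{r-1})=\binom{2j}{j-r}$. Hence $c_r=\sum_j\theta_j\binom{2j}{j-r}$ satisfies $\dz{c_r}\le2\varepsilon$. Expanding $(2+2\cos\phi)^j$, we find
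\[
f(y)=\text{const}+\sum_{r=1}^Kc_rC_r(y),\qquad C_r(2+2\cos\phi)=2\cos r\phi .
\]
By the recursion $C_{r+1}=(y-2)C_r-C_{r-1}$, the coefficients of $C_r$ are integers bounded by $4^r$. Therefore $|\theta_j|\le2\varepsilon K4^K=\varepsilon l^{o(1)}$, and $|f|\le\varepsilon l^{o(1)}$ on $[0,4]$.

For type (ii), the squared top eigenvalue $y$ solves $y=zg_{\rm handle}(z)+d+i/(y-1)$ with $z=\sqrt y$. Thus
\[
y=d+1+i/d+O(1/d).
\]
These values are $O(1/D)$-dense in $[D/2,D]$ for large $D\le D_2$. Removing the center leaves paths, so by interlacing the rest of the spectrum of $L^2$ lies in $[0,4]$. The spectral measure of $L^2$ at the center has mean $d+1$, and so for large $d$ the atom at $y$ has weight at least $\frac12$.

We now improve the bound on $\theta_j$ in two steps. Suppose that $|\theta_j|\le\varepsilon l^{o(1)}D_0^{-j}$ for all $j$, and let $D_0\le D\le D_2$ satisfy $(D/D_0)^K\le l^{2/5}$ and $D^2/K\to\infty$. Then $|f|\le\varepsilon l^{2/5+o(1)}\to0$ on $[0,D]$. The sum $\sum_j\theta_jm_j(S)$ is the integral of $f$ against the spectral measure of $L^2$. So, for a spider with $y\le D$ and $S'=S_0$, the sum in (\ref{res}) is small, and its distance to $\mathbb Z$ equals its modulus. The bound on $[0,4]$ and the weight of the atom now give $|f(y)|\le\varepsilon l^{o(1)}$ whenever $D/3\le y\le D$.

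Choose such values $y_0,\dots,y_K$ within $O(1/D)$ of the points $D/2+uD/(4K)$, $u=0,\dots,K$. They satisfy $|y_u-y_v|\ge|u-v|D/(8K)$. Lagrange interpolation of $x\mapsto f(Dx)$ yields
\[
|\theta_j|D^j\le\max_u|f(y_u)|\sum_{u=0}^K\frac{2^K(8K)^K}{u!\,(K-u)!}\le(32e)^K\max_u|f(y_u)|\le\varepsilon l^{o(1)}.
\]
We apply this first with $(D_0,D)=(1,(\ln l)^{2/3})$ and then with $(D_0,D)=((\ln l)^{2/3},D_2)$. The result is $|\theta_j|\le\varepsilon l^{o(1)}(\ln l)^{-j}\le\varepsilon_j$.

For the last statement, return to the original $\theta_j$ and take the first $j$ with $|\theta_j|<\frac12$. If $l^{K-4}\le|\xi|\le l^K$, then $K-4\le j\le K$ and $\dz{\theta_j}=|\theta_j|\ge1/(3l)$. But $\varepsilon_j=l^{-11/10+2\delta+o(1)}$ is smaller. \hfill$\square$

\medskip
We can also root a spider at the vertex of its handle at distance $r$ from the center, $1\le r\le K$. By the Schur complement formula, the resolvent at this root is
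\begin{equation}
a_r+b_r\,g_S,\qquad|a_r|\le1,\qquad|b_r|=(1+o(1))\,l^{-r}.
\label{reroot}
\end{equation}
Here $a_r$ and $b_r$ do not depend on $S$; they are the $(r,r)$ element and the squared $(r,1)$ element of the resolvent of the handle. Put $t_*=l^{2K-1}$. For $l^K\le t\le t_*$ we can choose $r$ so that $l^{K-4}\le|tb_r|\le l^K$. Therefore Lemma \ref{L1} and (\ref{pair}) give
\begin{equation}
|G(it)|\le1-l^{-1+\delta}\quad\text{for }0\le t\le t_*,\text{ unless $t\le l^K$ is resonant.}
\label{gap}
\end{equation}

We count the resonant $t\le l^K$ by the method used by Erd\H{o}s and Kahane for Bernoulli convolutions \cite{EK}. Let $n_j$ be the integer nearest to $\theta_j$. Since $\theta_{j-1}=z^2\theta_j$, Lemma \ref{L1} gives $|n_{j-1}-z^2n_j|\le2l\varepsilon_j$. So $n_j$ leaves at most $1+4l\varepsilon_j$ choices for $n_{j-1}$. Finally, $n_1$ confines $t$ to an interval of length at most $l^{1+2\delta}$. Thus the resonant $t\le l^K$ with a prescribed value of $n_k$ have Lebesgue measure at most
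\begin{equation}
l^{1+2\delta}\prod_{j=2}^k\big(1+4\,l^{1/2+2\delta-j/\Lambda}\big).
\label{EK}
\end{equation}

Take $1\le k\le\Lambda/2$ and $\im z=\eta=l^{-k-1/2}$. The range $t>\eta^{-1}\ln^2l$ contributes $o(1)$ to (\ref{fourier}). By (\ref{gap}), so do the smaller non-resonant $t$. For the remaining $t$, the integer $n_k$ takes at most $3\ln^2l$ values. Hence (\ref{fourier}) is at most $l^{1/2+k/2-k^2/(2\Lambda)+3\delta k}$. An interval of length $l^{-k}$ in $I_l$ corresponds to two intervals of $z$ of length at most $\eta$, and each has weight at most $2\eta$ times this bound. Its $\sigma_l$-measure is therefore at most $4l^{-k/2-k^2/(2\Lambda)+3\delta k}$. Since $\delta$ is arbitrarily small, this and (\ref{tv}) complete the proof of Theorem \ref{T2}.

For all $t\le l^K$ we have $n_K=0$. Taking $k=K$ in (\ref{EK}) and using $\sum_{j\ge1}(\frac12+2\delta-j/\Lambda)_+\le\frac12(\frac12+2\delta)^2\Lambda$, we obtain
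\begin{equation}
\int_0^{t_*}|G(it)|^{l/3}\,dt\le\mathcal D_*,\qquad\mathcal D_*=l^{(1/8+2\delta)\Lambda},
\label{low}
\end{equation}
uniformly in $z\in Q$.

\section{Infinite branches}

Finite subtrees produce atoms, so beyond $t_*$ we need the infinite ones. From now on $\mu>1$, and we fix $\alpha>0$ such that $p_0=1-e^{-\mu\alpha}-\alpha>0$. The decay will come from the growing number of distant vertices which influence $g_o$. A related mechanism smooths the density of states in alloy models with long-range potentials \cite{Ch}.

Call a vertex \emph{open at $z$} if it has at most $l^{1/10}$ children and each child satisfies $|g_w(z)|\le1$. An open vertex has $|g_v|^2=(1+o(1))/l$. Let $A(z)$ be the set of trees containing an infinite ray of open vertices starting at the root. Put $G_A(\omega)=\langle e^{-\omega g_o}\mid A(z)\rangle$.

\begin{lemma}\label{L2}
Let $m=\lfloor\alpha l/4\rfloor$. If $z\in Q$ and $\Pr(A(z))\ge\alpha$, then $\int_{t_*}^\infty|G_A(it)|^m\,dt\le1$.
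\end{lemma}

\emph{Proof.} A tree in $A=A(z)$ automatically has $|g_o|\le1$. So, once a child's subtree is known to be in $A$, whether the parent is in $A$ does not depend on that subtree any further. Conditionally on $A$, the vertices lying on infinite open rays from $o$ thus form a Galton-Watson tree, the \emph{backbone}. Each backbone vertex has $\kappa_v\ge1$ backbone children, which we order at random, and some side subtrees. These data are independent and identically distributed over $v$. Equation (\ref{cavity}) becomes
\[
g_v=\Big(z-s_v-\sum_{w\text{ backbone child}}g_w\Big)^{-1},\qquad|s_v|+\kappa_v\le l^{1/10},
\]
where $s_v$ is the contribution of the side subtrees. Let $\mathcal F_n$ denote the data at depths less than $n$. All probabilities in this proof are conditional on $A$.

\emph{One modification.} We first show that for complex $\xi$ with $|\xi|\ge(2l)^nt_*$,
\begin{equation}
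|\langle e^{-i\xi g_o}\mid\mathcal F_n\rangle|\le(1-l^{-1+\delta})\,\mathcal M,
\label{one}
\end{equation}
where $\mathcal M$ is the essential supremum of $|e^{-i\xi g_o}|$ given $\mathcal F_n$.

Follow the ray $o=v_0,v_1,\dots$ of first backbone children. At step $i$, reveal all subtrees of $v_i$ except that of $v_{i+1}$. After $j$ steps, $g_o=\Phi_j(g_{v_j})$, where $\Phi_j$ is a known composition of $j$ maps $y\mapsto1/(z-s-y)$ with $|s|\le l^{1/10}$. Each of them sends the disc $|y|\le\sqrt l/2$ into itself. So the M\"obius map $\Phi_j$ has no pole in this disc, which implies
\[
\Phi_j'(y)=\Phi_j'(0)\big(1+O(|y|/\sqrt l)\big)\quad(|y|\le2),\qquad|\Phi_{j+1}'(0)|=(1+o(1))\,|\Phi_j'(0)|/l .
\]
Stop at the first $j$ with $|\xi\Phi_j'(0)|\le t_*$. Then $j\ge n$, so $\mathcal F_n$ has been revealed, and $|\xi\Phi_j'(0)|\ge t_*/(2l)$. The subtree of $v_j$ is still distributed as $T$ given $A$.

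Consider the event that $v_j$ has exactly two children: one in the backbone, and one whose subtree is a given spider $S$ rooted at the end of its handle. Its probability is $e^{-\mu}\mu^2$ times the unconditional probability of that rooted spider, hence at least $l^{-o(1)}$. On this event, the resolvent $y$ of the backbone child has a distribution which does not depend on $S$. By (\ref{reroot}),
\[
g_o=\Psi(a_K+b_Kg_S),\qquad\Psi(s)=\Phi_j\big(1/(z-y-s)\big).
\]
The number $\xi'=\xi\Psi'(a_K)b_K$ has modulus between $l^{K-3}/3$ and $2l^{K-2}$. The values of $\xi g_o$ for two spiders differ by $\xi'(g_S-g_{S'})+O(|\xi'b_K|)$, and the error is $O(l^{-2})$. By Lemma \ref{L1}, $\xi'$ is not resonant. So for every revealed configuration and every $y$ we can choose a pair of spiders as required in (\ref{pair}). This proves (\ref{one}).

For $n=0$ and real $\xi=t\ge t_*$, we get $|G_A(it)|\le1-l^{-1+\delta}$. The range $t_*\le t\le l^{\ln^2l}$ therefore contributes $o(1)$ to the integral.

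\emph{Many modifications.} Now let $t=l^k$ with $k\ge\ln^2l$, and put $n'=\lfloor k/10\rfloor$, $n=\lfloor7k/10\rfloor$. Condition on $\mathcal F_{n'+n}$. Let $Z$ be the number of backbone vertices $u$ at depth $n'$. Their resolvents $y_u$ are independent, and $g_o=F(y)$, where $F$ is holomorphic and bounded by $1$ on the polydisc $|y_u|\le1$.

Passing from children to their parent multiplies the largest discrepancy between two configurations by at most $2l^{-9/10}$. So all possible vectors $y$ lie within $l^{-4n/5}$ of a fixed possible vector $y^0$, in the maximum norm. Let $F_1$ be the affine Taylor approximation of $F$ at $y^0$. Cauchy's estimate on the complex line through $y^0$ and $y$ gives
\[
t\,|F(y)-F_1(y)|\le8t\,l^{-8n/5}\le l^{-k/10}.
\]
Since $|e^{-itF}|\le1$, it follows that $|e^{-itF_1}|\le2$ and $|e^{-itF}-e^{-itF_1}|\le2l^{-k/10}$.

The derivative $\partial_uF(y^0)$ is the product of $g_v^2$ over the $n'$ ancestors of $u$. Thus $t|\partial_uF(y^0)|\ge l^k(2l)^{-n'}\ge(2l)^nt_*$, and (\ref{one}) applies to every $u$. By independence, both the average and the essential supremum of the modulus of $e^{-itF_1}$ factorize. Hence
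\[
|\langle e^{-itF_1}\mid\mathcal F_{n'+n}\rangle|\le2(1-1/l)^Z\le2l/Z .
\]
The inequality between arithmetic and harmonic means, applied in each generation, gives $\langle1/Z\rangle\le\langle1/\kappa\rangle^{n'}$. Moreover $\langle1/\kappa\rangle\le1-c$, because $\Pr(\kappa=2)\ge e^{-\mu}\mu^2\alpha^2/2$. Therefore $|G_A(it)|\le e^{-ck}=t^{-c/\ln l}$. Its $m$-th power is at most $t^{-2}$, which proves the lemma. \hfill$\square$

\section{Real axis}

The event $A(z)$ depends on the spectral parameter, and we have no bound on the resolvent outside it. To reach the real axis, we approach it along a Brownian path and stop before too many subtrees leave $A(z)$.

Condition again on $\deg o=l$. Split the subtrees into groups $X$ and $Y$ of size $\lfloor l/3\rfloor$ and a free group containing the rest. Let $\mathcal C_X$ be the set of $z\in Q$ at which $\Pr(A(z))\ge\alpha$ and at least $m$ subtrees of $X$ belong to $A(z)$. Define $\mathcal C_Y$ in the same way. For a fixed tree, the set of $z$ with $T\in A(z)$ is closed in $Q$, by K\"onig's lemma and continuity of the resolvents. By Fatou's lemma, $\Pr(A(z))$ is upper semicontinuous. So $\mathcal C_X$ and $\mathcal C_Y$ are closed in $Q$.

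Write $u=-\im g_o$. For every $z\in Q$,
\begin{equation}
\langle u(z)\,1_{\{z\in\mathcal C_Y\}}\mid X\rangle\le\int_0^\infty|G(it)|^{l/3}\,|G_A(it)|^m\,dt\le2\mathcal D_* ,
\label{uniform}
\end{equation}
where the middle expression is used only if $\Pr(A(z))\ge\alpha$; otherwise the left-hand side vanishes. To see this, condition on which subtrees of $Y$ lie in $A(z)$, and on all subtrees of $Y$ except $m$ of those. Then repeat the derivation of (\ref{fourier}), and use (\ref{low}) and Lemma \ref{L2}. The same bound holds with $X$ and $Y$ exchanged.

Let $\gamma$ be a planar Brownian motion, independent of the tree and started at $z_0=\sqrt l+i/\sqrt l$. Fix $0<\eta<1/(2\sqrt l)$, and stop $\gamma$ at the time $\zeta$ when it hits the boundary of $Q\cap\{\im z\ge\eta\}$. We claim that, uniformly in $\eta$,
\begin{equation}
q=\Pr(\gamma_s\notin\mathcal C_X\text{ for some }0\le s\le\zeta)\le Ce^{-l^{1/10}}.
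\label{q}
\end{equation}
For an unconditioned tree, let $g^{\rm out}$ be the part of $g_o=\int\sigma_T(d\lambda)/(z-\lambda)$ coming from $|\lambda|>\sqrt l/2$. The other part is at most $3/\sqrt l$ on $Q$. Since $ig^{\rm out}$ has nonnegative real part, $\mathrm{Re}\sqrt{ig^{\rm out}}$ is a nonnegative harmonic function, and it exceeds $\frac12$ wherever $|g_o|>1$. The maximal inequality for nonnegative supermartingales and (\ref{crude}) give
\[
\Pr\Big(\sup_{s\le\zeta}|g_o(\gamma_s)|>1\Big)\le2\big\langle|g^{\rm out}(z_0)|^{1/2}\big\rangle\le2\big(\sqrt l\,e^{-4l}\big)^{1/2}.
\]
Adding the probability of too many children, we see that the root is open along the whole path except with probability $e^{-l^{1/10}}$. By Markov's inequality, outside a set of paths of probability $e^{-l^{1/10}}/p_0$, the conditional probability of this failure is at most $p_0$.

Fix such a path. Let $\pi_n$ be the probability that some descending path of $n$ edges from the root consists of vertices open along all of $\gamma$. Then $\pi_0\ge1-p_0\ge\alpha$ and $\pi_{n+1}\ge1-e^{-\mu\pi_n}-p_0$. By induction, $\pi_n\ge\alpha$ for all $n$. Thus each subtree, independently and with probability at least $\alpha$, belongs to $A(\gamma_s)$ for all $s\le\zeta$. At least $m$ subtrees of $X$ do so, except with probability $e^{-cl}$. This proves (\ref{q}).

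Take a compact set $\mathcal B\subset I_l$. Let $\widetilde{\mathcal B}$ be the set of positive square roots of its elements, and let $\mathcal B'$ be the $\eta^{1/4}$-neighborhood of $\widetilde{\mathcal B}$. The harmonic function
\[
u_{\mathcal B}(z)=\int_{\widetilde{\mathcal B}}\frac{\im z}{|z-\lambda|^2}\,\sigma_T(d\lambda)\le u(z)
\]
satisfies $c\sqrt l\,\sigma_T(\widetilde{\mathcal B})\le u_{\mathcal B}(z_0)\le\sqrt l$. Let $\tau_X$ and $\tau_Y$ be the exit times of $\gamma$ from $\mathcal C_X$ and $\mathcal C_Y$, capped at $\zeta$, and put $\tau=\min(\tau_X,\tau_Y)$.

Trees with $z_0\notin\mathcal C_X\cap\mathcal C_Y$ contribute at most $2q\sqrt l$ to $\langle u_{\mathcal B}(z_0)\rangle$. For the other trees, $u_{\mathcal B}(z_0)$ is the average of $u_{\mathcal B}(\gamma_\tau)$ over paths, and $\gamma_\tau\in\mathcal C_X\cap\mathcal C_Y$ because these sets are closed. There are three cases.
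\begin{enumerate}
\item $\tau=\zeta$ and $\gamma_\zeta\notin\mathcal B'+i\eta$. Here $u_{\mathcal B}(\gamma_\tau)\le2$.
\item $\tau=\zeta$ and $\gamma_\zeta\in\mathcal B'+i\eta$. By the Poisson kernel of the half-plane, such paths have probability at most $\sqrt l\,|\mathcal B'|$. Conditioning on the path and using (\ref{uniform}), we get a contribution of at most $2\mathcal D_*\sqrt l\,|\mathcal B'|$.
\item $\tau=\tau_X<\zeta$, or the same with $Y$. The point $\gamma_{\tau_X}$ depends only on the path and on $X$, and it lies in $\mathcal C_Y$. So (\ref{uniform}) and (\ref{q}) bound the two contributions together by $4q\mathcal D_*$.
\end{enumerate}
Now let $\eta\to0$, so that $|\mathcal B'|\to|\widetilde{\mathcal B}|\le|\mathcal B|$. Since $q\mathcal D_*\to0$ and $q\sqrt l\to0$, we arrive at
\[
\sigma_l(\mathcal B)\le C\,l^{(1/8+2\delta)\Lambda}\,|\mathcal B|+O(l^{-1/2}).
\]
By inner regularity this holds for all Borel subsets of $I_l$. As $\delta$ is arbitrarily small, (\ref{tv}) completes the proof of Theorem \ref{T3}.

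\section{Conclusions}

Far in the tail, the single-shell approximation correctly predicts that there are bubbles, and places them correctly near $z^2=l+\mu$. The exact bubbles have twice the weight $P(l)/2$ found in \cite{Sl}, and a Gaussian outline of variance $\mu/l$ in $z^2$. Between them, the Rodgers-Bray envelope is reduced by the factor $\exp[-z^2J(z^2)]$, in the averaged sense of Theorem \ref{T1}. The bubbles separate only when $l\gg\mu$. This is consistent with the smooth tail seen in \cite{Sl} for $\mu=3$ and matrices of size $1000$.

The interior of a bubble is missed by the approximation. The slope $\frac12+k/\Lambda$ of the exponent in Theorem \ref{T2} is an effective dimension at resolution $l^{-k}$. It equals $\frac12$ for fixed $k$ and reaches $1$ at $k=\Lambda/2$. For $\mu>1$, Theorem \ref{T3} shows that the smallest set carrying half of the bubble has Lebesgue measure
\[
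l^{-(1/8+o(1))\Lambda}=\exp\Big[-\Big(\frac12+o(1)\Big)\frac{\ln^2z}{\ln\ln z}\Big],\qquad z=\sqrt l .
\]
The constant does not depend on $\mu$. It also follows that the singular part of $\nu_l$ has weight $o(1)$, and that the density of $\nu_l$ at a $\nu_l$-typical point is $l^{(1/8+o(1))\Lambda}$. A typical eigenvalue in the tail thus sees a density which exceeds the envelope by more than any power of $z$.

These results are asymptotic, and $\Lambda$ grows so slowly that only the first levels of the hierarchy could be seen numerically. We have not obtained a pointwise formula for the density inside the gaps, nor a lower bound on $\mathcal N_l(k)$ sharper than that at $k=\lfloor\Lambda/2\rfloor$ for finer resolutions when $\mu\le1$. We expect the same structure for sparse covariance matrices, with one family of bubbles for each side of the bipartite graph, but we have not proved it.

\end{document}
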